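# BALANCED TEACHER CONTEXTS FOR PRIVATE TABULAR IN-CONTEXT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TabPATE adapts a tabular foundation model by hashing $N$ private records to $K$ teachers, and its experiments attribute most of its utility loss to this split. We determine how representative the teacher contexts can be made under differential privacy. A hashed context of $m\approx N/K$ records misstates the statistics of the table by $\Omega(m^{-1/2})$. We construct EvenSplit, a data-dependent partition for $K$ a power of two that adds only $(K^{-1/2},\delta)$ to the privacy budget. For every class of statistics of fixed VC dimension, on any domain, its error is within polylogarithmic factors of the best worst-case error of *non-private* partitions. For fixed-depth decision trees on a fixed number of real features, the error is $\tilde O(1/m)$. A membership inference attack on wide binary tables shows that the privacy cost $K^{-1/2}$ is optimal in general, up to polylogarithmic factors. When teachers fit a well-specified threshold model by empirical risk minimization, the worst-case excess risk of their majority vote falls from $\Omega(\sqrt{K/N})$ to $\tilde O(K/N+N^{-1/2})$. Our results are asymptotic.

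## 1 INTRODUCTION

Tabular foundation models predict from a context of labeled records. TabPATE (Anonymous, 2027; Wahdany et al., 2026) makes this differentially private (DP) by giving disjoint parts of a table to $K$ teachers and releasing their noisy votes on synthetic queries. Anonymous (2027) tighten the accounting of these votes and answer a median of $2.46$ times as many queries. However, their utility decomposition locates the larger loss at the split, before any noise is added.

Their privacy proof needs the split to be *pointwise*, which means that the teacher of a record depends on that record alone. Such a split leaves sampling noise in every context. Discrepancy theory offers far more representative splits, but it coordinates the assignments of all records. One new record may then change every context, and the privacy proof no longer applies.

This raises our question: *How representative can the contexts of a private teacher ensemble be?* We answer it up to polylogarithmic factors. It suffices that a new record barely changes the *distribution* of the other records' assignments. We show that this weaker requirement is compatible with nearly optimal discrepancy. Table 1 gives an overview.

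Table 1: **Private partitions nearly match non-private ones.** Worst-case error of a context of about $m$ records, that is, its imbalance divided by $m$. Section 2 defines $\Gamma(m)$ and the hidden factors. The tree depth, the number of features and $d\ge2$ are fixed.

| Partition | Added $\varepsilon$ | General class | Decision trees | VC dimension $d$ |
|---|---|---|---|---|
| Pointwise | $0$ | $\Omega(m^{-1/2})$ | $\Omega(m^{-1/2})$ | $\Omega(m^{-1/2})$ |
| EvenSplit (ours) | $K^{-1/2}$ | $\tilde O(\Gamma(m)/m)$ | $\tilde O(m^{-1})$ | $\tilde O(m^{-1/2-1/(2d)})$ |
| Any | unrestricted | $\tilde\Omega(\Gamma(m)/m)$ | $\tilde\Omega(m^{-1})$ | depends on the class |

Our contributions are as follows:

1. We quantify the cost of hashing, both for the contexts and for the vote (Section 3).
2. We construct EvenSplit, which balances a given class of statistics with no dependence on the size of the domain (Theorem 1). Its core is a matrix factorization that changes little when any column is added.
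3. We prove that its worst-case balance is nearly optimal for each class (Theorem 2), and that its privacy cost is nearly optimal for binary columns (Theorem 3).
4. We bound the resulting risk for teachers that minimize empirical risk over a well-specified class (Theorem 4).

## 2 Background and Related Work

**Teacher Ensembles.** PATE (Papernot et al., 2017; 2018) instantiates sample-and-aggregate (Nissim et al., 2007). Its GNMax aggregator adds $\mathcal N(0,\sigma^2)$ noise to each vote count and returns the winner. Its learning theory uses random partitions (Liu et al., 2021). Steinke & Steinke (2026) enlarge the subsamples by letting them overlap, at the price of more model evaluations. We keep $K$ disjoint contexts and improve their contents.

**Joint Privacy.** Joint DP (Kearns et al., 2014) requires that the outputs assigned to all other records be private with respect to each record. A common construction publishes noisy statistics to which every record responds separately (Hsu et al., 2014). For real-valued features and small $\delta$, even threshold counts cannot be published accurately (Bun et al., 2015), and our construction publishes none. Bun et al. (2020) show that data-dependent stratification can degrade privacy.

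**Discrepancy.** The $\gamma_2$ norm approximates hereditary discrepancy (Matoušek et al., 2020). We use Gaussian walks as in Bansal (2010), recursive halving as in Doerr & Srivastav (2003), and covariances of the form studied by Harshaw et al. (2024). These algorithms do not address privacy. Gupta et al. (2022) maintain a coloring under updates, with a number of sign changes that grows with the number of statistics. The closest work is that of Dupré la Tour (2026), who computes private multicolor partitions with a bound whose leading term is the square root of the number of statistics. Our classes typically contain at least as many statistics as records, and our bound depends only logarithmically on their number.

**Setup and Notation.** A table $D$ holds at most $N$ records, where $N$ is public and repeated records count separately. Neighbors are $D$ and $D+z$. We assume $2\le K\le N$ and set $m=\lceil N/K\rceil$. We write $P\approx_{\varepsilon,\delta}Q$ if $P(Y)\le e^\varepsilon Q(Y)+\delta$ and $Q(Y)\le e^\varepsilon P(Y)+\delta$ for all events $Y$. The letters $C,c$ denote positive universal constants.

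A *partition rule* draws a map $\pi_D:D\to\{1,\dots,K\}$ with parts $D_1,\dots,D_K$.

**Definition 1 (Jointly private partition)** *A rule is $(\varepsilon,\delta)$-jointly private if $\pi_{D+z}|_D\approx_{\varepsilon,\delta}\pi_D$ for all neighboring tables.*

A *test class* $\mathcal T$ is a set of functions from records to $[-1,1]$ that includes the constant $1$. With $f(S)=\sum_{z\in S}f(z)$, the *imbalance* of a partition is

$$\max_{k}\ \max_{f\in\mathcal T}\ \big|f(D_k)-f(D)/K\big|.$$

Let $A_D$ be the matrix whose rows are the distinct vectors $(f(z))_{z\in D}$, and assume that it has at most $R$ rows. For binary functions of VC dimension $d$, we may take $R=(N+1)^d$. The norm $\gamma_2(A)$ is the least $\Gamma$ such that $A=UV$, where the rows of $U$ have length at most $\Gamma$ and the columns of $V$ have length at most $1$. We define

$$\Gamma(m)=\sup_{|D|\le m}\gamma_2(A_D)\in[1,\sqrt m].$$

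The symbols $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $N$, $R$, $1/\delta$ and the inverse failure probability.

## 3 The Cost of Pointwise Partitions

Every pointwise rule is $(0,0)$-jointly private. Such a rule cannot balance even the constant function.

**Proposition 1 (Imbalance of hashing)** *If a $(0,0)$-jointly private rule has imbalance at most $B$ with probability at least $0.9$ on every table, then $B\ge\frac16\sqrt{N/K}-\frac14$.*

Voting does not remove this sampling noise, because the noise can bias all teachers in the same direction. An *ERM teacher* for a class $\mathcal H$ predicts with a member of $\mathcal H$ that makes the fewest mistakes on its context. We call $\mathcal H$ *well specified* if it contains the Bayes classifier.

**Proposition 2 (Risk of hashing)** *Assign $N\ge CK$ i.i.d. records independently and uniformly to ERM teachers for the thresholds $\mathbf 1[x\ge t]$. For some distribution under which this class is well specified, GNMax has expected excess risk at least $c\sqrt{K/N}$ for every $\sigma\ge0$.*

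Both proofs are in Appx. B.1.

## 4 EVENSPLIT: JOINTLY PRIVATE BALANCED PARTITIONS

EvenSplit halves the table recursively. Each halving runs a random walk whose steps are small in every direction that would unbalance a test.

**Stable factorization.** The steps are shaped by a factorization of the test matrix. An optimal factorization has no reason to be stable, so we choose one with a convex program.

Let $\psi(t)=t-\ln(1+t)$, and let $\circ$ denote the entrywise product. Fix an integer $\Lambda\ge1$, $\Gamma\ge1$ and $0<\varphi\le1/2$, and put $\rho=\varphi^2/(16\Lambda^2)$. For a matrix $A$ with $n$ columns, the variables are symmetric $n\times n$ matrices $P_0,\dots,P_{\Lambda-1}$ and vectors $w_0,\dots,w_\Lambda\in\mathbb R^n_{\ge0}$:

$$\begin{aligned}\text{minimize}\quad&\sum_{\ell<\Lambda}\operatorname{tr}\psi(P_\ell)+4\rho\sum_{\ell\le\Lambda}\ell\,\|w_\ell\|_1\\ \text{subject to}\quad&w_0+\dots+w_\Lambda=\mathbf 1,\\ &\rho\,(a\circ w_\ell)(a\circ w_\ell)^\top\preceq\Gamma^2P_\ell\quad\text{for all rows }a\text{ and all }\ell<\Lambda.\end{aligned}\tag{1}$$

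We set $M(A)=I+\sum_{\ell<\Lambda}P_\ell$ at the optimum.

Each record spreads one unit of weight over layers of increasing price, and the last layer is unconstrained. A new record can be placed in that layer cheaply, so it barely moves the optimum. Yet the weight decays geometrically across layers, so at most one unit of total weight remains unconstrained. Stabilizing a convex program by curvature is a known technique in DP (Kothari et al., 2022). The layers allow us to use it while losing only logarithmic factors in balance.

**Halving.** Algorithm 1 starts each record at $0$ and moves it toward $-1$ or $+1$.

**Algorithm 1** Halve$(S,\Gamma,\eta)$

**Require:** records $S$, norm bound $\Gamma$, privacy parameter $\eta\in(0,1]$
**Ensure:** signs $\chi\in\{-1,1\}^S$

1. Set $\varphi=\eta/(100\Lambda^{3/2})$, $\tau=(8\Lambda)^{-1/2}$, $T=512\Lambda^2$ and $x=0\in\mathbb R^S$.
2. Repeat $T$ times:
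   - set $u_i=1-|x_i|$ for all $i$;
   - draw $g\sim\mathcal N\big(0,M(A_S\operatorname{diag}u)^{-1}\big)$;
   - set $x_i\leftarrow x_i+u_i\operatorname{clip}(\tau g_i,-1,1)$ for all $i$.
3. Return $\chi_i=\operatorname{sign}(x_i)$, breaking ties by fair coins.

**Recursion.** Let $K=2^H$, fix $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1)$, and set $\Lambda=\lceil\log_2(16N/(\beta\delta))\rceil$. Given a public bound $\Gamma\ge\Gamma(m)$, EvenSplit splits each set $S$ at depth $i=0,\dots,H-1$ by the signs of Halve$(S,\Gamma_i,\eta_i)$, where

$$\Gamma_i=2^{(H-i+1)/2}\,\Gamma,\qquad \eta_i=\frac{\min\{1,\varepsilon2^{i/2}\}}{10\Lambda}.\tag{2}$$

Early splits can be very private because their errors are shared among many teachers. Late splits can be less private because the adversary does not know which set holds the new record. This second effect resembles amplification by shuffling (Erlingsson et al., 2019). If $m<2500\Lambda^2$, EvenSplit instead assigns records independently and uniformly.

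**Theorem 1 (Privacy and balance)** *Let $K$ be a power of two and $\Gamma\ge\Gamma(m)$. EvenSplit is $(\varepsilon,\delta)$-jointly private. On every table, with probability at least $1-\beta$, its imbalance is at most*

$$B=C\Lambda^6\sqrt{1+\ln R}\,\Big(1+\frac1{\varepsilon\sqrt K}\Big)\Gamma.\tag{3}$$

In particular, $\varepsilon=K^{-1/2}$ gives imbalance $\tilde O(\Gamma(m))$. The proof is in Appx. A. EvenSplit makes no model calls and solves $O(K\Lambda^2)$ convex programs of size polynomial in $N$, $R$ and $\Lambda$. We analyze it in exact arithmetic.

**Release.** The partition is never published. Its cost adds to that of the aggregator, whatever the teachers compute.

**Proposition 3 (End-to-end privacy)** *Suppose a mechanism on $(D_1,\dots,D_K)$ is $(\varepsilon',\delta')$-DP under adding or removing one record in one part. Run on an $(\varepsilon,\delta)$-jointly private partition, it is $(\varepsilon+\varepsilon',\delta+\delta')$-DP.*

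The certified release of Anonymous (2027, Theorem 6) satisfies this hypothesis. To see this, store the part index in an extra column that their mapping function reads and the teachers ignore.

## 5 LOWER BOUNDS FOR TEACHER PARTITIONS

**Balance.** Giving up privacy altogether would improve the worst-case imbalance by at most polylogarithmic factors. This holds for each test class separately.

**Theorem 2 (Optimality of the imbalance)** *If every table of at most $N$ records has some partition into $K$ parts with imbalance at most $B$, then $B\ge c\,\Gamma(m)/\ln(2m)$.*

**Privacy.** Balanced contexts necessarily reveal something, because the other records must compensate for each member. We turn this into a membership inference attack. Consider records in $\{-1,1\}^p$, tested by their coordinates and the constant, so that $\Gamma(m)\le\sqrt{p+1}$.

**Theorem 3 (Optimality of the privacy cost)** *Let $s\ge1$, $p\ge CK^2s^2$, $N\ge CKp^2s^4$ and $\delta\le1/N$. Suppose an $(\varepsilon,\delta)$-jointly private rule has imbalance at most $s\sqrt p$ with probability at least $1/2$ on every table of $N$ records from $\{-1,1\}^p$. Then*

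$$\varepsilon\ge\frac{c}{s^2\sqrt K}.$$

Take $p$, $N$ and $1/\delta$ to be sufficiently large polynomials in $K$. Nearly optimal imbalance then corresponds to polylogarithmic $s$, and so requires $\varepsilon=\tilde\Omega(K^{-1/2})$. The proofs are in Appx. B.2 and B.3.

## 6 Consequences for the Teacher Vote

Balancing the losses of a hypothesis class makes the empirical minimizer of each context nearly optimal for the whole table.

**Theorem 4 (Risk with balanced contexts)** *Let $N$ records be i.i.d., and let $\mathcal H$ be well specified with VC dimension $d$. Run EvenSplit with $\beta=1/N$ on the tests $1$ and $\mathbf 1[h(x)\ne y]$ for $h\in\mathcal H$. With $B$ as in Eq. (3), GNMax over ERM teachers has expected excess risk at most*

$$C\sqrt{d/N}+CKB/N+e^{-K^2/(16\sigma^2)}.$$

**Comparison with hashing.** For thresholds, and for fixed-depth trees on a fixed number of real features, $\Gamma(m)$ is polylogarithmic (Appx. C). With $\varepsilon=K^{-1/2}$ and $\sigma\le K/(4\sqrt{\ln N})$, the excess risk is

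$$\tilde O\big(N^{-1/2}+K/N\big).$$

At $K\approx\sqrt N$ this is the rate of a non-private learner that sees the whole table, up to logarithms. Each teacher sees only about $\sqrt N$ records, and the partition costs $\varepsilon\approx N^{-1/4}$. By Proposition 2, hashing at the same $K$ can incur excess risk $\Omega(N^{-1/4})$ for thresholds.

**Remaining cost.** At $\sigma=K/(4\sqrt{\ln N})$, no partition improves the term $K/N$ by more than logarithmic factors for all ERM teachers. Put mass $\sigma/N$ on the record $(2,1)$ and the rest on $(1,0)$, and let threshold teachers that see only zero labels predict zero. With probability at least $1/2$, at most $2\sigma$ teachers see $(2,1)$. GNMax then mislabels $x=2$ with constant probability, which gives excess risk $\Omega(\sigma/N)$.

## 7 Conclusions

Differential privacy does not force sampling noise on teacher contexts. A jointly private partition nearly attains the best worst-case balance at an added cost of $\varepsilon=K^{-1/2}$, and in general neither quantity can be improved beyond polylogarithmic factors.

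Our constants are too large for the contexts of about 50 records used by Anonymous (2027), and we report no experiments. The privacy guarantee applies to any teacher model. The risk bound concerns the vote of ERM teachers under the data distribution. It does not cover a particular pretrained model or the transfer to a student.

# A PRIVACY AND BALANCE ANALYSIS OF EVENSPLIT

## A.1 Preliminaries

We use the following facts from Matoušek et al. (2020, Section 2 and Theorem 3.1).

- The norm $\gamma_2$ does not increase on submatrices and is multiplicative under Kronecker products.
- Its square is subadditive when matrices are stacked or placed side by side. In particular, $\Gamma(rm)\le\sqrt r\,\Gamma(m)$ for integers $r\ge1$.
- With $A_0$ ranging over all $k\times k$ submatrices of a nonzero matrix $A$, for all $k$,

$$\gamma_2(A)\le C\ln(2\operatorname{rank}A)\,\max_{A_0}|\det A_0|^{1/k}.\tag{4}$$

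The next lemma is a standard way to separate the roles of $\varepsilon$ and $\delta$.

**Lemma 1 (Pure surrogate)** *If $P\approx_{\varepsilon,\delta}Q$ on a finite set, some distribution $\tilde P$ within total variation $\delta$ of $P$ satisfies $e^{-\varepsilon}Q\le\tilde P\le e^\varepsilon Q$.*

*Proof:* Clip $P$ pointwise to $[e^{-\varepsilon}Q,e^\varepsilon Q]$. This removes mass at most $\delta$ and adds mass at most $\delta$. If the total is now below one, raise values within these intervals until it equals one. The result falls short of $P$ by at most $\delta$ in total, which bounds the total variation. If the total exceeds one, lower values instead. □

## A.2 Stable Factorization

Program (1) is feasible, since we may take $w_\Lambda=\mathbf 1$ and all $P_\ell=0$. Its constraints are closed and convex by Schur complements, and they force $P_\ell\succeq0$. Its objective is coercive and strictly convex in the matrices. Hence $M(A)$ exists, is unique, and depends only on the set of rows of $A$.

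The next lemma shows that $M(A)$ is stable for every matrix and useful whenever $\gamma_2(A)\le\Gamma$.

**Lemma 2 (Stability and quality)** *Let $A$ have $n$ columns and put $M=M(A)$.*

*(a) If $A'$ has one more column, its rows restrict to exactly the rows of $A$, and $M'=M(A')$, then*

$$\big\|M'^{-1/2}(M\oplus1)M'^{-1/2}-I\big\|_F\le\varphi.$$

*(b) Every diagonal entry of $M^{-1}$ lies in $[1/2,1]$.*

*(c) If $\gamma_2(A)\le\Gamma$ and $n\le4^\Lambda$, every row $a$ satisfies $a^\top M^{-1}a\le\Lambda\Gamma^2/\rho+1$.*

*Proof:* (a) Restricting a feasible solution for $A'$ to the first $n$ coordinates gives a feasible solution for $A$. Its cost does not increase, by eigenvalue interlacing and because $\psi$ is nonnegative and increasing on $[0,\infty)$. Thus $\mathrm{opt}(A)\le\mathrm{opt}(A')$.

Conversely, extend an optimum $(P_\ell,w_\ell)$ for $A$ by using $P_\ell\oplus0$ and putting the new weight in layer $\Lambda$. This solution is feasible for $A'$ and costs $\mathrm{opt}(A)+4\rho\Lambda\le\mathrm{opt}(A')+4\rho\Lambda$.

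Let $P'_\ell$ be optimal for $A'$, and set

$$E_\ell=(I+P'_\ell)^{-1/2}\big((P_\ell\oplus0)-P'_\ell\big)(I+P'_\ell)^{-1/2}.$$

By first-order optimality, the excess cost of a feasible point is at least its Bregman divergence from the optimum. The only nonlinear terms of the objective are $-\ln\det(I+P_\ell)$, so this gives

$$\sum_\ell\operatorname{tr}\psi(E_\ell)\le4\rho\Lambda<\tfrac14.$$

Since $\psi(t)\ge\min\{t^2,1\}/4$ for $t>-1$, it follows that $\sum_\ell\|E_\ell\|_F^2\le16\rho\Lambda=\varphi^2/\Lambda$. Because $M'\succeq I+P'_\ell$, normalizing by $M'$ instead of $I+P'_\ell$ can only decrease each Frobenius norm. The norm in (a) is therefore at most $\sum_\ell\|E_\ell\|_F\le\varphi$, by Cauchy–Schwarz.

(b) Apply (a) with column $i$ as the added column. It gives $(1-\varphi)M_{ii}\le1$, so $(M^{-1})_{ii}\ge1/M_{ii}\ge1/2$. The upper bound follows from $M\succeq I$.

(c) Write $A=UV$ as in the definition of $\gamma_2$ and set $G=V^\top V$. Then $G_{ii}\le1$ and $aa^\top\preceq\Gamma^2G$ for every row $a$. At an optimum, let $t_\ell=\sum_{j\ge\ell}\|w_j\|_1$. The linear cost equals $4\rho\sum_{\ell\ge1}t_\ell$.

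Fix $\ell<\Lambda$ and let $W=\sum_{j\ge\ell}w_j$. Replace $w_\ell$ by $W$ and $P_\ell$ by $\rho\operatorname{diag}(W)\,G\operatorname{diag}(W)$, and set all higher layers to zero. The result is feasible. The matrix cost rises by at most the trace of the new $P_\ell$, which is at most $\rho t_\ell$. The linear cost falls by at least $4\rho t_{\ell+1}$. Optimality gives $t_{\ell+1}\le t_\ell/4$, and hence $\|w_\Lambda\|_2^2\le t_\Lambda\le n4^{-\Lambda}\le1$.

For every vector $y$, the constraints and $\|a\|_\infty\le1$ now give

$$a^\top y\le\sum_{\ell<\Lambda}\frac{\Gamma}{\sqrt\rho}\sqrt{y^\top P_\ell y}+\|y\|_2\le\sqrt{\Lambda\Gamma^2/\rho+1}\,\sqrt{y^\top My}.$$

Taking $y=M^{-1}a$ proves the claim. □

## A.3 One Halving

From here on $\Lambda$ has the value fixed in Section 4, so $\Lambda\ge\max\{6,H\}$ and $e^{-\Lambda}\le\beta\delta/(16N)$.

Gaussians whose covariances are close in relative Frobenius norm are hard to distinguish, a fact also used in private estimation (Alabi et al., 2023). The next lemma applies it along the walk. It shows that a new record's sign resembles an independent coin.

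**Lemma 3 (Privacy of Halve)** *Let $P$ be the output law of Halve$(S+z,\Gamma,\eta)$. Let $Q$ be that of Halve$(S,\Gamma,\eta)$ together with an independent uniform sign for $z$. Then $P\approx_{\eta,e^{-\Lambda}}Q$.*

*Proof:* Realize $Q$ by letting $z$ run its own walk with independent standard Gaussians. Its final sign is uniform by symmetry. In both processes the state is the same function of the past Gaussian vectors, so it suffices to compare the laws of these vectors. Let $Z$ be their likelihood ratio, $Q$ over $P$.

Given the past, the next vector has precision matrix $M'$ under $P$ and $M\oplus1$ under $Q$. By Lemma 2(a), their relative eigenvalues are $1+\lambda_i$ with $\sum_i\lambda_i^2\le\varphi^2$. For $1\le|r|\le1/(2\varphi)$, the $r$-th moment of the one-step ratio under $P$ is

$$\prod_i\frac{(1+\lambda_i)^{r/2}}{(1+r\lambda_i)^{1/2}}=\exp\Big(\frac12\sum_i\big[\psi(r\lambda_i)-r\psi(\lambda_i)\big]\Big)\le e^{r^2\varphi^2},$$

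since $0\le\psi(t)\le t^2$ for $|t|\le1/2$. Thus $\mathbb E_PZ^r\le e^{Tr^2\varphi^2}$.

Put $r_0=2\Lambda/\eta$. Both $r_0+1$ and $-r_0$ are admissible, and $T(2r_0)^2\varphi^2\le\Lambda$. Markov's inequality gives

$$Q(Z>e^\eta)\le e^{-r_0\eta}\,\mathbb E_PZ^{r_0+1}\le e^{-\Lambda},\qquad P(Z<e^{-\eta})\le e^{-r_0\eta}\,\mathbb E_PZ^{-r_0}\le e^{-\Lambda}.$$

These two bounds prove the claim. □

The next lemma shows that the walk reaches the corners of the cube while keeping every test balanced.

**Lemma 4 (Balance of Halve)** *If $\gamma_2(A_S)\le\Gamma$, then with probability at least $1-4e^{-\Lambda}$,*

$$\|A_S\chi\|_\infty\le C\Lambda^4\sqrt{1+\ln R}\;\Gamma/\eta\qquad\text{and}\qquad\Big|\sum_i\chi_i\Big|\le14\Lambda\sqrt{|S|}.$$

*Proof:* Given the past, $\xi=\operatorname{clip}(\tau g_i,-1,1)$ is symmetric. Lemma 2(b) and $\min\{t,1\}\ge t-t^2/4$ give $\mathbb E\xi^2\ge\tau^2/2-3\tau^4/4\ge\tau^2/4$. The new value $u_i'$ satisfies $0\le u_i'\le u_i(1-\operatorname{sign}(x_i)\xi)$, with either sign if $x_i=0$. Since $\frac12(\sqrt{1+\xi}+\sqrt{1-\xi})\le1-\xi^2/8$,

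$$\mathbb E\sqrt{u_i'}\le(1-\tau^2/32)\sqrt{u_i}.$$

We have $T\tau^2=64\Lambda$, so at the end $\mathbb Eu_i\le\mathbb E\sqrt{u_i}\le e^{-2\Lambda}$. Hence $\|\chi-x\|_1\le1$ except with probability $Ne^{-2\Lambda}\le e^{-\Lambda}$. Some step is clipped with probability at most $2NTe^{-4\Lambda}\le e^{-\Lambda}$.

If no step is clipped, $a^\top x$ equals the sum over rounds of $\tau(a\circ u)^\top g$. Whether or not clipping occurs, these terms are conditionally centered Gaussians. Scaling columns by $u$ does not increase $\gamma_2$, so Lemma 2(c) bounds their variances by $\tau^2v$ with $v=C\Lambda^6\Gamma^2/\eta^2$. The sum thus exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(128\Lambda v))$.

Take $t^2=128\Lambda v(\Lambda+\ln2R)$ and a union bound over the rows. For the constant row, $M\succeq I$ also allows $v=|S|$, and we take $t=13\Lambda\sqrt{|S|}$. Each of these two bounds fails with probability at most $e^{-\Lambda}$. Rounding adds at most one. □

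## A.4 Proof of Theorem 1

Suppose first that $m<2500\Lambda^2$. Uniform assignment is $(0,0)$-jointly private. By a Chernoff bound, all parts have $O(\Lambda^2)$ records with probability at least $1-\beta$, so Eq. (3) holds. We now assume $m\ge2500\Lambda^2$.

**Balance.** Let $\mu_i=m2^{H-i}$. A set $S$ at depth $i$ with $|S|\le2\mu_i$ has $\gamma_2(A_S)\le\Gamma_i$, so Lemma 4 applies. When its conclusion holds, each child $S'$ satisfies

$$|S'|/\mu_{i+1}\le|S|/\mu_i+20\Lambda/\sqrt{\mu_i}.$$

The ratio is at most $1$ at the root, and the increments sum to at most $50\Lambda/\sqrt m\le1$. By induction and a union bound, the conclusion of Lemma 4 holds in all $K-1$ calls, except with probability $4Ke^{-\Lambda}\le\beta$.

Let $S_0,\dots,S_{H-1}$ be the ancestors of $D_k$, with signs $\chi^{(i)}$. Telescoping gives

$$f(D_k)-f(D)/K=\sum_{i<H}\pm\,2^{i-H}\sum_{z\in S_i}\chi^{(i)}_zf(z).$$

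By Eq. (2),

$$\sum_{i<H}2^{i-H}\frac{\Gamma_i}{\eta_i}\le C\Lambda\Gamma\sum_{i<H}\Big(2^{(i-H)/2}+\frac1{\varepsilon\sqrt K}\Big)\le C\Lambda\Gamma\Big(1+\frac H{\varepsilon\sqrt K}\Big).$$

Together with Lemma 4 and $H\le\Lambda$, this proves Eq. (3).

**Privacy.** Fix $D$ and $z$. The *view* consists of the signs $\chi_v$ given to the records of $D$ at all internal nodes $v$. It determines the partition of $D$ and the set $S_v\subseteq D$ at each node. Let $\Pi$ and $\Pi'$ be its laws on inputs $D$ and $D+z$.

Let $P_v$ be the law of Halve on $S_v$, where $v$ has depth $i$. By Lemmas 1 and 3, the law of Halve on $S_v+z$ is within total variation $e^{-\Lambda}$ of a law $\tilde P_v$ satisfying

$$\tilde P_v(\chi_v,\pm)=r_v^\pm\,P_v(\chi_v),\qquad e^{-\eta_i}\le2r_v^\pm\le e^{\eta_i}.$$

Here $\pm$ is the sign of $z$, and $r_v^\pm$ depends on $S_v$ and $\chi_v$. Use these surrogates in the $H$ calls that contain $z$. The resulting law $\tilde\Pi$ of the view is within total variation $He^{-\Lambda}$ of $\Pi'$.

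Set $W_{\rm root}=1$, and give the children of $v$ the weights $W_vr_v^\pm$. Summing over the unobserved leaf of $z$ shows that the density of $\tilde\Pi$ with respect to $\Pi$ is

$$Z=\sum_{v\text{ leaf}}W_v=1+\sum_{v\text{ internal}}W_v\,(r_v^++r_v^--1).$$

Reveal the nodes in breadth-first order. Under $\Pi$ the last sum is a martingale, because $W_v$ is known before $\chi_v$ is drawn and $\tilde P_v$ has total mass one.

Since $\sum_i\eta_i\le0.1$, a node at depth $i$ has $W_v\le e^{0.1}2^{-i}$. In particular, $Z\le2$. The increment at this node is at most $2\cdot2^{-i}\eta_i\le2^{-i/2}\varepsilon/(5\Lambda)$ in absolute value. There are $2^i$ nodes at depth $i$, so the squares of these bounds sum to at most $\varepsilon^2/(25\Lambda)$. Azuma's inequality gives

$$\Pi\big(|Z-1|>\varepsilon/2\big)\le2e^{-25\Lambda/8}\le e^{-\Lambda}.$$

Hence $\tilde\Pi\approx_{\varepsilon,2e^{-\Lambda}}\Pi$. Passing from $\tilde\Pi$ to $\Pi'$ raises the additive term to at most $(2+eH)e^{-\Lambda}\le\delta$. □

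## A.5 Proof of Proposition 3

Fix an output event. Let $q(\pi)$ and $q'(\pi')$ be its probabilities given partitions $\pi$ of $D$ and $\pi'$ of $D+z$. By hypothesis,

$$q'(\pi')\le\min\{1,e^{\varepsilon'}q(\pi'|_D)\}+\delta',\qquad \max\{0,q(\pi'|_D)-\delta'\}\le e^{\varepsilon'}q'(\pi').$$

The inequalities of joint privacy extend to expectations of $[0,1]$-valued functions. Applied to the minimum, they give $\mathbb Eq'\le e^{\varepsilon+\varepsilon'}\mathbb Eq+\delta+\delta'$. Applied to the maximum, they give the reverse bound. □

# B PROOFS OF THE LOWER BOUNDS

## B.1 Pointwise Partitions

*Proof of Proposition 1:* Let $|D|=N$, and let $U$ be an independent, uniformly random subset of $D$. Given $U$, the restriction $\pi_D|_U$ has the law of $\pi_U$. Hence, with probability at least $0.8$,

$$|D_1|\ge N/K-B\qquad\text{and}\qquad\big||D_1\cap U|-|U|/K\big|\le B.$$

Given $\pi_D$ and $U\setminus D_1$, the second event confines a Binomial$(|D_1|,1/2)$ variable to an interval of length at most $4B$. This has probability at most $(4B+1)/\sqrt{|D_1|}$. Therefore $0.64(N/K-B)\le(4B+1)^2$, which implies $N/K\le36(B+1/4)^2$. □

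*Proof of Proposition 2:* Let $x$ be uniform on $\{1,2\}$, and let $\Pr[y=1\mid x]=1/2-\Delta$ with $\Delta=c_0\sqrt{K/N}$. The Bayes classifier predicts zero. For one teacher, let $S_x$ be the sum of $2y-1$ over its records at $x$. Every empirical minimizer labels $x=2$ by one if $\max\{S_2,S_1+S_2\}>0$.

Along any sequence with $N/K\to\infty$, the Lindeberg central limit theorem shows that $(S_1,S_2)/\sqrt{N/(2K)}$ converges to two independent $\mathcal N(-\sqrt2c_0,1)$ variables. At $c_0=0$ the limiting probability of the event above is $5/8$. For small $c_0$ and large $N/K$, each teacher thus votes one with probability at least $0.6$.

The expected fraction of such votes is at least $0.6$, so they form a strict majority with probability at least $0.2$. GNMax then errs with probability at least $1/2$. Its expected excess risk is at least $0.1\Delta$. □

## B.2 Proof of Theorem 2

We adapt the volume argument of Lovász et al. (1986). Let $A_0$ be a nonsingular $k\times k$ submatrix of $A_D$, where $|D|\le\lfloor N/K\rfloor$. We measure distances in $\mathbb R^k$ by the norm $\|A_0y\|_\infty$.

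For $t\in\{0,\dots,K-1\}^k$, form the table with $t_i$ copies of the $i$-th selected record. It has at most $N$ records. In a partition with imbalance at most $B$, the count vector of the first part is an integer point within distance $B$ of $t/K$.

By translation and scaling, each point of $K^{-j-1}\mathbb Z^k$ is within $BK^{-j}$ of $K^{-j}\mathbb Z^k$. Summing over $j\ge0$ and taking limits, each point of $\mathbb R^k$ is within $2B$ of $\mathbb Z^k$. Cubes of side $4B$ centered on the lattice $A_0\mathbb Z^k$ therefore cover $\mathbb R^k$, so $|\det A_0|\le(4B)^k$.

Eq. (4) gives $\Gamma(\lfloor N/K\rfloor)\le CB\ln(2m)$. Finally, $\Gamma(m)\le\sqrt2\,\Gamma(\lfloor N/K\rfloor)$. □

## B.3 Proof of Theorem 3

As in fingerprinting arguments (Bun et al., 2014), we construct a score whose mean differs between members and non-members. We may assume $\varepsilon\le1$.

**Score.** Draw $z_1,\dots,z_N$ independently and uniformly from $\{-1,1\}^p$. Set $b_i=e_{\pi_D(i)}-\mathbf 1/K\in\mathbb R^K$, so that $1/2\le\|b_i\|^2\le1$. The entries of $X=\sum_iz_ib_i^\top$ are the signed imbalances of the coordinates.

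Pick a uniform index $j$, and write $z=z_j$, $b=b_j$ and $Y=X-zb^\top$. The matrix $Y$ is determined by the other records and their assignments. With $\lambda=s^2p^2$, define

$$\Psi(Y)=Y(Y^\top Y+\lambda I)^{-1}Y^\top,\qquad \Theta(Y,z)=z^\top\Psi(Y)z-\operatorname{tr}\Psi(Y).$$

We always have $0\preceq\Psi\preceq I$ and $\operatorname{rank}\Psi\le K$. Thus $\|\Psi\|_F^2\le K$ and $|\Theta|\le p$.

**Non-members.** Suppose $Y$ is instead computed by running the rule without $z$. It is then independent of $z$, so $\Theta$ has mean zero and variance at most $2K$. By joint privacy, the two laws of $(Y,z)$ are related by $\approx_{\varepsilon,\delta}$. Lemma 1 shows that in the original experiment

$$\mathbb E\,\Theta(Y,z)\le(e^\varepsilon-1)\sqrt{2K}+2p\delta.\tag{5}$$

**Members.** Put $V=(X^\top X+\lambda I)^{-1}$, $u=X^\top z$ and $u'=Y^\top z=u-pb$. We first bound the mean of

$$q=u'^\top Vu'=z^\top\Psi(X)z-2p\,b^\top Vu+p^2\,b^\top Vb.$$

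We treat the three terms in turn.

- Averaged over $j$, the first term equals $\operatorname{tr}(\Psi(X)\hat\Sigma)$, where $\hat\Sigma=\frac1N\sum_iz_iz_i^\top$. Since $\mathbb E\|\hat\Sigma-I\|_F^2\le p^2/N$, its mean is at least $\mathbb E\operatorname{tr}\Psi(X)-p\sqrt{K/N}$.
- Averaged over $j$, $b^\top Vu$ equals $\operatorname{tr}(VX^\top X)/N\le K/N$.
- Since $X\mathbf 1=0$, the vector $Xb$ is a column of $X$. When the imbalance is at most $s\sqrt p$, we have $\|Xb\|^2\le\lambda$. Cauchy–Schwarz then gives $b^\top Vb\ge\|b\|^4/(b^\top V^{-1}b)\ge1/(8\lambda)$. This happens with probability at least $1/2$, and the term is nonnegative otherwise.

Hence

$$\mathbb Eq\ge\mathbb E\operatorname{tr}\Psi(X)+\frac1{16s^2}-\zeta,\qquad\zeta=p\sqrt{K/N}+2pK/N.\tag{6}$$

It remains to replace $V$ by $V'=(Y^\top Y+\lambda I)^{-1}$. Their inverses differ by

$$E=V'^{-1}-V^{-1}=-ub^\top-bu^\top+p\,bb^\top=-u'b^\top-bu'^\top-p\,bb^\top.$$

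The identity $V'-V+VEV=VEV'EV$ shows that $V'\succeq V-VEV$.

Let $\kappa=\sqrt{p/\lambda}=1/(s\sqrt p)$, which is at most $1/4$ by assumption. From $V\preceq I/\lambda$ and $u^\top Vu\le p$, we get $\|Vu\|\le\kappa$ and $\|Vb\|\le1/\lambda$. Hence $|b^\top Vu'|\le\kappa+\kappa^2\le2\kappa$. The second form of $E$ gives

$$z^\top\Psi(Y)z=u'^\top V'u'\ge q+2q\,(b^\top Vu')+p\,(b^\top Vu')^2\ge(1-4\kappa)q.$$

The first form gives

$$\operatorname{tr}\Psi(Y)=K-\lambda\operatorname{tr}V'\le\operatorname{tr}\Psi(X)+\lambda\operatorname{tr}(VEV)\le\operatorname{tr}\Psi(X)+3\kappa.$$

Combining these bounds with Eq. (6) and $\operatorname{tr}\Psi(X)\le K$,

$$\mathbb E\,\Theta(Y,z)\ge\frac1{16s^2}-\zeta-8K\kappa.$$

For $C$ large enough, the assumptions give $\zeta+8K\kappa+2p\delta\le1/(32s^2)$. Eq. (5) and $e^\varepsilon-1\le2\varepsilon$ then yield $2\varepsilon\sqrt{2K}\ge1/(32s^2)$. □

# C ADDITIONAL DETAILS ON THE TEACHER VOTE

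*Proof of Theorem 4:* We may assume $KB<N$, since the bound is otherwise trivial. Let $h^\star\in\mathcal H$ be the Bayes classifier, and let $f_h$ be the loss of $h$. Except with probability $1/N$, the imbalance is at most $B$. In that case no context is empty, and teacher $k$ has $f_{h_k}(D_k)\le f_{h^\star}(D_k)$. Therefore

$$f_{h_k}(D)\le f_{h^\star}(D)+2KB.$$

The excess risk of every teacher is thus at most $2KB/N+2\sup_h|f_h(D)/N-\mathbb Ef_h|$. By the VC inequality, the supremum has mean at most $C\sqrt{d/N}$.

Let $w(x)$ be the fraction of teachers that disagree with $h^\star(x)$. If $w(x)\le1/4$, the vote gap is at least $K/2$, and the $\mathcal N(0,2\sigma^2)$ noise on the gap reverses it with probability at most $e^{-K^2/(16\sigma^2)}$. So for every $x$, GNMax disagrees with $h^\star(x)$ with probability at most $4w(x)+e^{-K^2/(16\sigma^2)}$.

Excess risk is the mean of this disagreement weighted by $|2\Pr[y=1\mid x]-1|$. The weighted mean of $w$ is the average excess risk of the teachers, which proves the claim. □

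**Decision trees.** On $m$ records, the threshold tests of one feature have $\gamma_2$ norm $O(\ln2m)$ (Matoušek et al., 2020). Stacking $p$ features, both directions and the constant gives $O(\sqrt p\ln2m)$. The loss of a tree of depth $r$ is a sum of at most $2^r$ products, each of $r$ such tests and a label indicator. These products form a submatrix of a Kronecker product, so the triangle inequality gives $\Gamma(m)\le(C\sqrt p\ln2m)^r$. Counting trees gives $\ln R=O(2^r\ln(pN))$.

**VC classes.** For fixed $d\ge2$, a set system of VC dimension $d$ on $m$ points has hereditary discrepancy $O(m^{1/2-1/(2d)})$ (Matoušek, 1995). The maximum in Eq. (4) is at most twice the hereditary discrepancy (Lovász et al., 1986). Hence $\Gamma(m)=O(m^{1/2-1/(2d)}\ln2m)$, which gives the last column of Table 1.
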